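# The worst-case cost of partial additive constants in multidimensional scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bénasséni (1994) and Qi and Xiu (2012) make a dissimilarity matrix Euclidean by adding a few constants to selected squared dissimilarities, and they assess the result by the total absolute change. This paper determines how close such a correction can come, in the worst case, to the least possible total change when the embedding dimension is unrestricted. For $n$ objects and a fixed number $k$ of constants, with constants and index sets chosen optimally, the worst-case ratio is of exact order $n^{1+1/k}$. For every $2\le\alpha\le n^2$, we determine up to absolute factors the number of constants needed to guarantee the ratio $\alpha$, and we determine it asymptotically when $\alpha=n^{1+o(1)}$. The ratio $n$ takes $(2+o(1))\log n/\log\log n$ constants, and the ratio $2$ takes $\Theta(\log n)$. If only cross-set and within-set perturbations are allowed, then for large $n$ even $n/64$ constants leave a ratio of at least $n/13$. The lower bounds come from metrics arbitrarily close to that of a regular polygon.

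**Keywords:** partial additive constant; multidimensional scaling; Euclidean distance matrix; lower bound; subset sum

**AMS Subject Classification:** 90C22; 91C15; 51K05

## 1. Introduction

Let $D=(d_{ij})$ be a dissimilarity matrix on $n\ge3$ objects, that is, a symmetric non-negative matrix with zero diagonal. It is called Euclidean if there are points $x_1,\dots,x_n$ in some Euclidean space with $\|x_i-x_j\|=d_{ij}$. Such matrices were characterized by Schoenberg [1] and Young and Householder [2]. When $D$ is not Euclidean, the classical remedy of Guttman [3] and Lingoes [4] raises all the squared dissimilarities by one constant.

Bénasséni [5] proposed to alter only selected pairs, and to repeat the step with other pairs if necessary. Qi and Xiu [6] gave a quadratic semi-definite programming model that handles an arbitrary index set at each step. If their algorithm stops after $k$ runs, it has replaced $d_{ij}^2$ by $d_{ij}^2+F_{ij}$, where

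$$F=\sum_{\ell=1}^k c_\ell\Delta^\ell . \tag{1}$$

Here $c_\ell\in\mathbb R$, and each $\Delta^\ell$ is a symmetric $0$–$1$ matrix with zero diagonal [6, Theorem 4.4]. Both papers measure the outcome by the total variation

$$V(F):=\sum_{i<j}|F_{ij}|.$$

On one test problem, the classical constant gives $V=14206$. Two partial constants reduce this to about $2891$ in [5] and to about $2058$ in [6]. The question addressed here is how far such improvements can be taken by better index sets and better constants.

Call a symmetric matrix $F$ with zero diagonal a *correction* of $D$ if the numbers $d_{ij}^2+F_{ij}$ are squared Euclidean distances. As in [6], the dimension is not prescribed. Let $V_*(D)$ be the least total variation of any correction, and let $V_k(D)$ be the least total variation of a correction of the form (1). Define

$$R_k(n):=\sup_D\frac{V_k(D)}{V_*(D)},\qquad K(n,\alpha):=\min\{k\ge1: R_k(n)\le\alpha\},$$

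where the supremum is over non-Euclidean dissimilarity matrices of order $n$. A lower bound on $R_k(n)$ applies to the methods of [5,6] and to every other way of selecting $k$ constants and index sets.

The main contribution of this paper is a set of matching bounds for these quantities. For every fixed $k$, we show that

$$R_k(n)=\Theta(n^{1+1/k})$$

(Theorem 5.1). In particular, the best single partial constant has the same worst-case order $n^2$ as the classical constant. To describe what happens when $k$ grows, let

$$\Phi(n,\alpha):=\frac{\log n}{\log\left(1+\dfrac{\alpha}{n}\right)+\dfrac12\log\left(2+\dfrac{\log n}{\log(2+n/\alpha)}\right)}, \tag{2}$$

where $\log$ is to base $2$ throughout. Then $K(n,\alpha)$ is within absolute factors of $\Phi(n,\alpha)$ for all $2\le\alpha\le n^2$, and the two are asymptotically equal when $\alpha=n^{1+o(1)}$ (Theorem 5.2). It follows that $R_k(n)$ changes from superlinear to sublinear at $k\sim2\log n/\log\log n$ (Corollary 5.3).

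We also quantify the value of the general index sets allowed in [6]. For fixed $k$, Bénasséni's two families of index sets already achieve the optimal order. To reach a sublinear ratio, however, they need $\Omega(n)$ constants (Theorem 5.4).

Several other corrections have been studied. They include a constant added to the unsquared dissimilarities [7], corrections with one parameter per object [8], and a convex model with an additive constant [9]. Recent work on Euclidean metric repair [10–12] minimizes the number of altered entries, with no limit on the number of values used. We know of no earlier worst-case comparison of $V_k$ with $V_*$.

Our proofs draw on several known ideas. Alfakih [13] used affine dependencies to identify entries of a distance matrix that cannot be changed alone, and Lemma 3.2 is a quantitative statement of that kind. Errors placed on a matching also occur in a different lower bound in [11]. The entries of (1) are subset sums of the constants, and the longest possible doubling sequence of subset sums of $k$ reals is known to have about $\frac12k\log k$ terms. The upper bound is due to Goemans, and the construction to Goldmann, following Håstad (see [14–16]). We need subset sums that also approximate prescribed values with high relative accuracy. For this we interleave Fourier constructions of Håstad's type, and we prove optimality by the entropy argument used for adder channels [17]. Small entries are removed by random sparsification, as in [18].

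Section 2 collects background material. Section 3 constructs the hard examples, and Section 4 constructs corrections. The main theorems are proved in Section 5, and Section 6 concludes.

## 2. Preliminaries

Let $\mathcal S_0^n$ be the space of symmetric $n\times n$ matrices with zero diagonal. We write $e$ for the vector of ones, $e_i$ for the coordinate vectors and $e_{\mathcal I}$ for the indicator vector of $\mathcal I\subseteq[n]:=\{1,\dots,n\}$.

**Example 2.1** (Cross-set and within-set perturbations [5]) For disjoint $\mathcal I,\mathcal J\subseteq[n]$, the cross-set perturbation is $e_{\mathcal I}e_{\mathcal J}^{\mathrm T}+e_{\mathcal J}e_{\mathcal I}^{\mathrm T}$. For $\mathcal I\subseteq[n]$, the within-set perturbation is

$$W_{\mathcal I}:=e_{\mathcal I}e_{\mathcal I}^{\mathrm T}-\operatorname{Diag}(e_{\mathcal I}).$$

The classical additive constant corresponds to $W_{[n]}$.

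**Lemma 2.2** [1,2] *The matrices of squared Euclidean distances between $n$ points form the closed convex cone*

$$\mathcal E^n:=\{X\in\mathcal S_0^n: v^{\mathrm T}Xv\le0\ \text{ whenever } e^{\mathrm T}v=0\}.$$

Consequently, if $E$ is a correction of $D$ and $F-E\in\mathcal E^n$, then $F$ is also a correction. The minima defining $V_*$ and $V_k$ are attained, because the matrices (1) form a finite union of subspaces and a large multiple of $W_{[n]}$ is always a correction. Clearly $R_k(n)$ is non-increasing in $k$, and $K(n,\alpha)\le\binom n2$ for $\alpha\ge1$.

For $c\in\mathbb R^k$, let

$$\Sigma(c):=\{c^{\mathrm T}z: z\in\{0,1\}^k\}.$$

Since the index sets are arbitrary, a matrix $F\in\mathcal S_0^n$ has the form (1) with constants $c$ if and only if all its entries lie in $\Sigma(c)$.

We will use the matrix Bernstein inequality.

**Lemma 2.3** [19, Theorem 1.4] *Let $Z_j$ be finitely many independent random symmetric $n\times n$ matrices with $\mathbb EZ_j=0$, $\|Z_j\|_2\le R$ and $\|\sum_j\mathbb EZ_j^2\|_2\le\nu$. Then, for $\delta>0$,*

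$$\mathbb P\Big(\lambda_{\max}\Big(\sum_jZ_j\Big)\ge\delta\Big)\le n\exp\left(-\frac{\delta^2/2}{\nu+R\delta/3}\right).$$

The next lemma is the standard entropy bound for uniquely decodable sums (cf. [17]).

**Lemma 2.4** *Let $\mathcal A_1,\dots,\mathcal A_m\subset\mathbb Z^k$ be finite non-empty sets such that the sums $z_1+\dots+z_m$, $z_t\in\mathcal A_t$, are all distinct. Suppose that each coordinate of the sum has variance at most $\nu$ when the $z_t$ are chosen independently and uniformly. Then*

$$\sum_t\log|\mathcal A_t|\le\frac k2\log\left(18\nu+\frac32\right).$$

*Proof* The left side is the entropy of the sum, which is at most the total entropy of its coordinates. Add an independent uniform variable on $[0,1]$ to one coordinate. The result has variance at most $\nu+1/12$, and its differential entropy equals the entropy of that coordinate. The normal law maximizes differential entropy for a given variance [20, Chapter 8]. Hence this entropy is at most $\frac12\log(2\pi\exp(1)(\nu+1/12))$. Finally, $2\pi\exp(1)<18$. ∎

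## 3. Lower bounds

### 3.1. *A perturbed polygon*

Throughout Section 3, $n\ge48$ and $N$ is the largest odd integer not exceeding $n/6$. Thus $N\ge n/8$.

**Example 3.1** (Perturbed polygon) Let $x_i:=(\cos(2\pi i/n),\sin(2\pi i/n))$. Divide the circle into six consecutive half-open arcs of equal length, and select $N$ vertices in each of the first five. Label their indices, in the order of the arcs, by

$$y_{0,a},\quad p_a,\quad y_{1,a},\quad q_a,\quad y_{2,a}\qquad(a\in\mathbb Z/N\mathbb Z).$$

For $0\ne s\in\mathbb R^N_+$, let $E(s)\in\mathcal S_0^n$ have the entry $s_a$ at the pair $\{p_a,q_a\}$ and zeros elsewhere. Define $D(s)$ by

$$d_{ij}^2:=\|x_i-x_j\|^2-\varepsilon E(s)_{ij}.$$

No three vertices are collinear, so $D(s)$ is a metric for all sufficiently small $\varepsilon>0$. Any such $\varepsilon$ may be used below.

The matrix $\varepsilon E(s)$ is a correction, so

$$V_*(D(s))\le\varepsilon\sum_as_a. \tag{3}$$

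Call $v\in\mathbb R^n$ an *affine dependency* if $\sum_iv_i=0$ and $\sum_iv_ix_i=0$. Such a vector satisfies $\sum_{i,j}v_iv_j\|x_i-x_j\|^2=0$. By Lemma 2.2, every correction $\varepsilon F$ of $D(s)$ therefore satisfies

$$v^{\mathrm T}(F-E(s))v\le0\quad\text{for every affine dependency }v. \tag{4}$$

The next result shows that missing one value $s_a$, in either direction, has to be paid for on $N$ other pairs.

**Lemma 3.2** *Let $\varepsilon F$ be a correction of $D(s)$. There are numbers $\mu_a$, each the absolute value of an entry of $F$, such that*

$$|F_{p_aq_a}-s_a|\le240\mu_a\quad\text{for all }a,\qquad N\sum_a\mu_a\le V(F).$$

*Proof* For $a,b\in\mathbb Z/N\mathbb Z$, consider the five indices

$$p_a,\quad q_a,\quad y_{0,b},\quad y_{1,b+a},\quad y_{2,b+2a}.$$

The last three give a triangle whose sides are at least $1$. A triangle inscribed in the unit circle has area equal to one quarter of the product of its sides. Barycentric coordinates are ratios of signed areas, and all chords are at most $2$. Hence the barycentric coordinates $\beta_j$ of $x_{p_a}$ and $\beta_j'$ of $x_{q_a}$ with respect to this triangle are at most $4$ in absolute value. Both vectors

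$$v^\pm:=e_{p_a}\pm e_{q_a}-\sum_{j=0}^2(\beta_j\pm\beta_j')\,e_{y_{j,b+ja}}$$

are affine dependencies.

Let $\mu_{ab}$ be the largest value of $|F_{ij}|$ over the nine pairs among the five indices other than $\{p_a,q_a\}$. The matrix $E(s)$ vanishes on these nine pairs. Applying (4) to $v^+$ and $v^-$ gives

$$|F_{p_aq_a}-s_a|\le(6\cdot8+3\cdot64)\mu_{ab}=240\mu_{ab}.$$

Each of the nine pairs determines $(a,b)$, since $1$ and $2$ are invertible modulo $N$. Hence $\sum_{a,b}\mu_{ab}\le V(F)$. Take $\mu_a:=\min_b\mu_{ab}$. ∎

In particular, the zero matrix is not a correction, so $D(s)$ is not Euclidean. If $R_k(n)\le\alpha$, then by (3) there is a correction $\varepsilon F$ with $k$ constants for which

$$\sum_a\mu_a\le\frac\alpha N\sum_as_a. \tag{5}$$

### 3.2. *Counting subset sums*

We first choose $s$ so that the constants must produce numbers of many different magnitudes.

**Lemma 3.3** *Suppose $R_k(n)\le\alpha$, and put $\lambda:=720+480\alpha/N$. Let $\Gamma\ge2$ and $m\ge1$ be integers with $2\Gamma^m\le N$. There are $c\in\mathbb R^k$ and $z_0,\dots,z_m\in\{0,\pm1\}^k$ such that the numbers $\sigma_t:=c^{\mathrm T}z_t$ satisfy*

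$$\sigma_0\ge\dots\ge\sigma_m,\qquad\sigma_t\ge\Gamma^{-t},\qquad\sum_{t=0}^m\Gamma^t\sigma_t\le(m+1)\lambda.$$

*Proof* For $t=0,\dots,m$, give $\Gamma^t$ coordinates of $s$ the value $480\Gamma^{-t}$, and set the others to zero. This uses at most $2\Gamma^m$ coordinates, and $\sum_as_a=480(m+1)$. Take $F$ as in (5), with constants $c$.

Suppose $s_a=480\Gamma^{-t}$. By Lemma 3.2, either $\mu_a\ge\Gamma^{-t}$ or $240\Gamma^{-t}\le F_{p_aq_a}\le720\Gamma^{-t}$. In both cases the number

$$\sigma_t:=\min\{|F_{ij}|:|F_{ij}|\ge\Gamma^{-t}\}$$

is defined and is at most $\mu_a+720\Gamma^{-t}$. Summing over all $a$ with $s_a>0$ and using (5) gives the last inequality. The $\sigma_t$ are non-increasing by definition, and each is the absolute value of a member of $\Sigma(c)$. ∎

**Proposition 3.4** *Under the assumptions of Lemma 3.3,*

$$k\ge\frac{(m+1)(\log\Gamma-2)}{\log(\Gamma^2\lambda)+\frac12\log(2m+2)}.$$

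*Proof* Put $A:=\Gamma^2\lambda$, $\theta_0:=A$ and $\theta_t:=\min\{A,\sigma_{t-1}/\sigma_t\}\ge1$ for $t\ge1$. Let

$$\mathcal A_t:=\{jz_t: j=0,\dots,\lfloor\theta_t\rfloor-1\},\qquad t=0,\dots,m.$$

We have

$$\sum_{t'>t}(\theta_{t'}-1)\sigma_{t'}\le\sum_{t'>t}(\sigma_{t'-1}-\sigma_{t'})<\sigma_t.$$

Thus two selections from $\mathcal A_0,\dots,\mathcal A_m$ that first differ at $t$ have sums whose inner products with $c$ differ. Lemma 2.4 applies with $\nu=(m+1)(A^2-1)/12$ and gives

$$\sum_{t=0}^m\log\lfloor\theta_t\rfloor\le k\left(\log A+\tfrac12\log(2m+2)\right). \tag{6}$$

The number $\sum_t\log\theta_t$ is the length of the union of the intervals $[\log\sigma_t-\log A,\ \log\sigma_t]$. By Lemma 3.3, at least $(1-1/\Gamma)(m+1)$ indices $t$ satisfy $\Gamma^t\sigma_t\le\Gamma\lambda$. For each of them, the corresponding interval contains $[-(t+1)\log\Gamma,\,-t\log\Gamma]$. Hence

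$$\sum_t\log\theta_t\ge(m+1)(1-1/\Gamma)\log\Gamma\ge(m+1)(\log\Gamma-1).$$

Combine this with (6) and $\lfloor\theta_t\rfloor\ge\theta_t/2$. ∎

When $\alpha$ is well below $n$, we can also force many different values at each magnitude.

**Proposition 3.5** *Suppose $R_k(n)\le\alpha$. Let $\Lambda\ge2$ and $m\ge1$ be integers with $(4\Lambda)^m\le N$ and $960m\Lambda^2\alpha\le N$. Then*

$$k\ge\frac{2m\log\Lambda}{\log(6m)}.$$

*Proof* Put $\Gamma:=4\Lambda$. For each $0\le t<m$ and $1\le j\le\Lambda$, give $\Gamma^t$ coordinates of $s$ the value $j\Gamma^{-t}$. Set the others to zero. This uses at most $\Gamma^m$ coordinates, and $\sum_as_a\le m\Lambda^2$. Take $F$ as in (5), with constants $c$. Then $\sum_a\mu_a\le1/960$.

Among the coordinates belonging to $(t,j)$, one has $\mu_a\le\Gamma^{-t}/960$. Lemma 3.2 gives $z_{t,j}\in\{0,1\}^k$ with

$$|c^{\mathrm T}z_{t,j}-j\Gamma^{-t}|\le\tfrac14\Gamma^{-t}.$$

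For fixed $t$, any two of the numbers $c^{\mathrm T}z_{t,j}$ differ by at least $\Gamma^{-t}/2$ and by at most $\Lambda\Gamma^{-t}$. Moreover, $\sum_{t'>t}\Lambda\Gamma^{-t'}\le\Gamma^{-t}/3$. The sets $\mathcal A_t:=\{z_{t,1},\dots,z_{t,\Lambda}\}$ therefore have $\Lambda$ elements each, and all their sums are distinct. Apply Lemma 2.4 with $\nu=m/4$. ∎

## 4. Construction of corrections

### 4.1. *Two elementary constructions*

We say that $u\in\mathbb R^n_+$ *dominates* $G\in\mathcal S_0^n$ if $G+\operatorname{Diag}(u)\succeq0$. By diagonal dominance,

$$u_i:=\sum_j|G_{ij}|\quad\text{defines a vector dominating }G,\text{ and}\quad\sum_iu_i=2V(G). \tag{7}$$

For $w\in\mathbb R_+^n$, define $U(w)\in\mathcal S_0^n$ by $U(w)_{ij}:=\max\{w_i,w_j\}$ for $i\ne j$. Like the corrections in [8], this matrix has one parameter per object. Taking the maximum ensures that it has no off-diagonal values other than the $w_i$.

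**Lemma 4.1** *If $w$ dominates $G$, then $U(w)-G\in\mathcal E^n$ and $V(U(w))\le n\sum_iw_i$. If $w$ has $k$ distinct coordinate values, then $U(w)$ is a linear combination of $k$ within-set perturbations on nested sets.*

*Proof* Let $\ell_1<\dots<\ell_k$ be the values, and put $\mathcal I_t:=\{i:w_i\le\ell_t\}$. Then

$$U(w)=\ell_1W_{[n]}+\sum_{t=1}^{k-1}(\ell_{t+1}-\ell_t)(W_{[n]}-W_{\mathcal I_t}).$$

For $e^{\mathrm T}v=0$, we have $v^{\mathrm T}W_{[n]}v=-\|v\|^2$ and

$$v^{\mathrm T}(W_{[n]}-W_{\mathcal I})v=-\sum_{i\notin\mathcal I}v_i^2-(e_{\mathcal I}^{\mathrm T}v)^2.$$

Hence $v^{\mathrm T}U(w)v\le-\sum_iw_iv_i^2\le v^{\mathrm T}Gv$. The bound on $V$ follows from $\max\{w_i,w_j\}\le w_i+w_j$. ∎

**Proposition 4.2** *Suppose $u$ dominates $G$ and $\sum_iu_i\le\rho$, where $\rho>0$. For every $k\ge1$, there is a linear combination $F$ of at most $k$ nested within-set perturbations with*

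$$F-G\in\mathcal E^n\quad\text{and}\quad V(F)\le2\rho\,n^{1+1/k}.$$

*Proof* Let $w_i$ be the least of the numbers $\rho n^{-1+t/k}$, $t=1,\dots,k$, that is at least $u_i$. Then $w_i\le n^{1/k}\max\{u_i,\rho/n\}$, so $\sum_iw_i\le2\rho n^{1/k}$. Take $F:=U(w)$. ∎

**Proposition 4.3** *For all $n\ge3$, we have $K(n,2)\le\lceil3\log n\rceil+3$.*

*Proof* Let $E$ be an optimal correction of a non-Euclidean $D$. After scaling, $V(E)=1$. Put $J:=\lceil3\log n\rceil$ and $\tau:=2^{-J}$. Round the entries of $E$ towards zero to multiples of $\tau$, obtaining $E'$. Then $\|E'-E\|_2\le n\tau$, so $F:=E'+n\tau W_{[n]}$ satisfies $F-E\in\mathcal E^n$. Also $V(F)\le1+n^3\tau/2\le2$.

Each $(E'_{ij}+1)/\tau$ is an integer in $[0,2^{J+1}]$. Thus every entry of $F$ is a subset sum of the $J+3$ numbers $n\tau-1,\tau,2\tau,4\tau,\dots,2^{J+1}\tau$. ∎

### 4.2. *Constants with cancellation*

To use fewer constants than a binary expansion needs, we let constants on overlapping index sets nearly cancel. Let $r\ge2$ and $h>g\ge3$ be integers, and put

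$$b:=2^g,\qquad M:=\sum_{i=0}^{h-g-1}\binom hi.$$

**Lemma 4.4** *With $k:=r2^h+1$, the following statements hold:*

(i) *There is $c\in\mathbb R^k$ such that every real $x$ with $b^{-r(M-1)}\le|x|\le1$ is within $5b^{1-r}|x|$ of a member of $\Sigma(c)$.*

(ii) *For every real $\Lambda\ge1$, there is $c\in\mathbb R^k$ such that $\Sigma(c)$ meets $[x,6\Lambda x]$ whenever $(\Lambda b)^{-r(M-1)}\le x\le1$.*

*Proof* Fix a real $\beta\ge b$. We first construct $c\in\mathbb R^k$ such that, for all integers $0\le j\le r(M-1)$ and $t_0,\dots,t_{r-1}\in[-b,b]$,

$$\operatorname{dist}\left(\sum_{l=0}^{r-1}\frac{t_l}{b}\,\beta^{-j-l},\ \Sigma(c)\right)\le4\beta^{-j-r}. \tag{8}$$

List the subsets of $[h]$ with at most $h-g-1$ elements as $S_0,\dots,S_{M-1}$, in order of non-decreasing size. For $\xi\in\{\pm1\}^h$, let $\chi_m(\xi):=\prod_{i\in S_m}\xi_i$. Define

$$\gamma_{i,\xi}:=2^{-h}\sum_{m=0}^{M-1}\beta^{-i-rm}\chi_m(\xi),\qquad 0\le i<r.$$

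Fix $i$, $m$ and an integer $t\in[-b,b]$. At least $g+1$ coordinates lie outside $S_m$. Hence there is a function $\phi:\{\pm1\}^h\to\{\pm1\}$ that depends only on those coordinates and has mean $t/b$. Put $f:=\chi_m\phi$. The mean of $f\chi_{m'}$ is $t/b$ for $m'=m$, and it is always at most $1$ in absolute value. It is zero for $m'<m$, because $S_m$ then has an element outside $S_{m'}$. Therefore

$$\left|\sum_\xi f(\xi)\gamma_{i,\xi}-\frac tb\,\beta^{-i-rm}\right|\le2\beta^{-i-rm-r}.$$

Each of $j,\dots,j+r-1$ has the form $i+rm$ with $0\le m<M$, and each $i$ occurs exactly once. Adding the $r$ corresponding estimates gives a sum $\sum_{i,\xi}\pm\gamma_{i,\xi}$ within $4\beta^{-j-r}$ of the target in (8). Every such signed sum is a subset sum of the $r2^h$ numbers $2\gamma_{i,\xi}$ and the number $-\sum_{i,\xi}\gamma_{i,\xi}$. These numbers form $c$, and (8) is proved.

(i) Take $\beta=b$, and choose $j$ with $b^{-j-1}<|x|\le b^{-j}$. Expand $b^j|x|$ to $r$ places in base $b$, allowing the first digit to equal $b$, and give all digits the sign of $x$. The resulting target in (8) is within $b^{-j-r}$ of $x$. The total error is at most $5b^{-j-r}\le5b^{1-r}|x|$.

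(ii) Take $\beta=\Lambda b$, and choose $j$ with $\beta^{-j-1}<x\le\beta^{-j}$. Put $\zeta:=\beta^{-j}/b<\Lambda x$ and $t_0:=\lceil x/\zeta\rceil\in[1,b]$. Let the other digits be zero. Then $x\le t_0\zeta\le2\Lambda x$. Since $r\ge2$ and $b\ge8$, the error in (8) is at most $\zeta/2$. Thus $\Sigma(c)$ meets $[x/2,3\Lambda x]$. Replace $c$ by $2c$. ∎

We will apply the lemma with $h\to\infty$ and $g:=\lfloor h/2-h^{2/3}\rfloor$. By Chebyshev's inequality for the binomial distribution, this choice gives

$$g\sim h/2\quad\text{and}\quad M\sim2^h. \tag{9}$$

The last lemma shortens the range of magnitudes that the constants must cover.

**Lemma 4.5** *Let $E\in\mathcal S_0^n$ with $V(E)=1$, let $0<\delta\le1$, and put $\tau:=\delta^2/(3n\ln(4n))$. There is $E'\in\mathcal S_0^n$ such that $V(E')\le2$, every non-zero entry of $E'$ has absolute value in $[\tau,1]$, and $E-E'$ is dominated by a vector with coordinate sum $3\delta$.*

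*Proof* Keep the entries with $|E_{ij}|\ge\tau$. Independently for each other pair, let $E'_{ij}$ be $\tau\operatorname{sign}(E_{ij})$ with probability $|E_{ij}|/\tau$, and zero otherwise. Then $\mathbb EV(E')=1$, so $V(E')\le2$ with probability at least $1/2$.

Put $w_i:=1/n+\sum_j|E_{ij}|$, so that $\sum_iw_i=3$. The matrices

$$Z_{ij}:=\frac{E'_{ij}-E_{ij}}{\sqrt{w_iw_j}}\,(e_ie_j^{\mathrm T}+e_je_i^{\mathrm T}),\qquad i<j,$$

are independent, have mean zero and satisfy $\|Z_{ij}\|_2\le n\tau$. The matrix $\sum_{i<j}\mathbb EZ_{ij}^2$ is diagonal, with $i$th entry at most $\sum_j\tau|E_{ij}|/(w_iw_j)\le n\tau$. By Lemma 2.3, the relation $E'-E\preceq\delta\operatorname{Diag}(w)$ fails with probability at most

$$n\exp\left(-\frac{\delta^2}{3n\tau}\right)=\frac14.$$

Hence some outcome has $V(E')\le2$ and has $E-E'$ dominated by $\delta w$. ∎

## 5. Worst-case ratios

### 5.1. *A fixed number of constants*

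**Theorem 5.1** *For every $k\ge1$, there is $\gamma_k>0$ such that*

$$\gamma_kn^{1+1/k}\le R_k(n)\le4n^{1+1/k}\qquad\text{for all }n\ge3.$$

*The upper bound is achieved by nested within-set perturbations.*

*Proof* For the upper bound, apply (7) and Proposition 4.2 to an optimal correction $G$.

For the lower bound, we may assume that $n$ is large, since $R_k(n)\ge1$. Apply Lemma 3.3 with $\alpha=R_k(n)$, $m=k$ and $\Gamma=\lfloor(N/2)^{1/k}\rfloor$. The $k+1$ vectors $z_t\in\{0,\pm1\}^k$ are linearly dependent. By Cramer's rule, there is a non-trivial relation $\sum_t\nu_tz_t=0$ with integers $|\nu_t|\le k!$. Hence $\sum_t\nu_t\sigma_t=0$.

Let $t$ be the least index with $\nu_t\ne0$. Then $t<k$, because $\sigma_k>0$, and

$$\Gamma^{-t}\le\sigma_t\le k\cdot k!\,\sigma_{t+1}\le k\,(k+1)!\,\lambda\,\Gamma^{-t-1}.$$

By the definition of $\lambda$,

$$R_k(n)\ge\frac N{480}\left(\frac{\lfloor(N/2)^{1/k}\rfloor}{k\,(k+1)!}-720\right).$$

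The result follows from $N\ge n/8$. ∎

### 5.2. *The number of constants for a given ratio*

**Theorem 5.2** *Let $\Phi$ be defined by (2). The following statements hold:*

(i) *If $n\to\infty$ and $\log\alpha/\log n\to1$, then $K(n,\alpha)/\Phi(n,\alpha)\to1$.*

(ii) *There is an absolute constant $C$ such that $C^{-1}\Phi(n,\alpha)\le K(n,\alpha)\le C\,\Phi(n,\alpha)$ for all $n\ge3$ and $2\le\alpha\le n^2$.*

*Proof* Write $K=K(n,\alpha)$ and

$$L:=\log n,\qquad\eta:=\log(1+\alpha/n),\qquad\omega:=\log(2+n/\alpha),\qquad T:=L/\omega.$$

Then $\omega\ge1$ and $\Phi=L/\psi$, where $\psi:=\eta+\frac12\log(2+T)$.

(i) The assumption gives $\eta=o(L)$ and $T\to\infty$. Hence $\psi\to\infty$ and $\Phi\to\infty$. We prove each bound in two ranges of $\alpha$, which may be treated separately by splitting the sequence.

*Lower bound for $\alpha\ge n/L^4$.* Fix an integer $\Gamma\ge8$, and apply Proposition 3.4 with $k=K$ and $m=\lfloor\log(N/2)/\log\Gamma\rfloor$. Since $\log\lambda=\eta+O(1)$, we obtain

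$$K\ge\left(1-\frac2{\log\Gamma}-o(1)\right)\frac L{\eta+\frac12\log L}.$$

In this range $\omega=O(\log L)$, so $\psi\sim\eta+\frac12\log L$. As $\Gamma$ is arbitrary, $K\ge(1-o(1))\Phi$.

*Lower bound for $\alpha<n/L^4$.* Put

$$\Lambda:=\lfloor(n/\alpha)^{1/4}\rfloor,\qquad m:=\left\lfloor\frac{\log N}{\log(4\Lambda)}\right\rfloor.$$

For large $n$, we have $\Lambda\ge2$, $1\le m\le L$ and

$$\frac{960m\Lambda^2\alpha}{N}\le7680L\sqrt{\alpha/n}\le\frac{7680}{L}\le1.$$

Proposition 3.5 gives

$$K\ge\frac{2m\log\Lambda}{\log(6m)}. \tag{10}$$

This derivation needs only that $n$ is large and $2\le\alpha<n/L^4$. In the present setting, $\log\Lambda\sim\omega/4\to\infty$ and $m\sim4T$. The right side of (10) is therefore asymptotic to $2L/\log T$, and so is $\Phi$.

*Upper bound for $\alpha\ge24n$.* Here $\psi=\eta+\frac12\log L+O(1)$. Put

$$\Lambda:=\frac{\alpha}{24n},\qquad h:=\lfloor\log\Phi-\log\log\Phi\rfloor,$$

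and choose $g$ as for (9). We have $h\to\infty$ and $h=\log L-o(\psi)$. Also $\log\Lambda=\eta+O(1)$. Hence $\log\Lambda+g\sim\psi$. Let

$$r:=\left\lceil\frac L{(M-1)(\log\Lambda+g)}\right\rceil.$$

Since $2^h=o(\Phi)$, we have $r\to\infty$ and $r2^h+1\sim\Phi$. Take $c$ from Lemma 4.4(ii). By the choice of $r$, that statement applies to every $x\in[1/n,1]$.

Let $E$ be an optimal correction of a non-Euclidean $D$, scaled so that $V(E)=1/2$. By (7), $E$ is dominated by a vector $u$ with $\sum_iu_i=1$. Put $u_i':=\max\{u_i,1/n\}$, and choose $w_i\in\Sigma(c)\cap[u_i',6\Lambda u_i']$. By Lemma 4.1, $U(w)$ is a correction with

$$V(U(w))\le12\Lambda n=\alpha V(E).$$

Its entries lie in $\Sigma(c)$, so $K\le(1+o(1))\Phi$.

*Upper bound for $\alpha<24n$.* Here $\Phi\sim2L/\log T$. Put

$$k':=\left\lceil\frac L{(\log T)^2}\right\rceil,\qquad\delta:=\frac\alpha{28n}\,2^{-(\log T)^2}.$$

Then $k'=o(\Phi)$, $\delta\to0$ and $14\delta n^{1+1/k'}\le\alpha/2$. Moreover,

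$$\log(1/\delta)=O(\omega(\log T)^2)=o(L). \tag{11}$$

Thus the number $\tau$ in Lemma 4.5 satisfies $L\le\log(1/\tau)=(1+o(1))L$. Let $h:=\lfloor\log T-3\log\log T\rfloor$, choose $g$ as for (9), and put

$$r:=\left\lceil\frac{\log(1/\tau)}{(M-1)g}\right\rceil.$$

We have $rg\ge L/2^h\ge\omega(\log T)^3$. Hence $r\to\infty$, and (11) gives $5b^{1-r}\le\delta$ for large $n$. Also $r2^h+1\sim L/g\sim\Phi$.

Let $E$ be an optimal correction, now scaled so that $V(E)=1$, and take $E'$ from Lemma 4.5. By Lemma 4.4(i), there is a matrix $E''$ of the form (1), with $r2^h+1$ constants, such that

$$|E''_{ij}-E'_{ij}|\le\delta|E'_{ij}|\quad\text{for all }i,j.$$

Then $V(E'')\le4$ and $V(E'-E'')\le2\delta$. By Lemma 4.5 and (7), the matrix $G:=E-E''$ is dominated by a vector with coordinate sum at most $7\delta$. Proposition 4.2 gives $F'$, with $k'$ constants, such that $F'-G\in\mathcal E^n$ and $V(F')\le\alpha/2$.

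The matrix $F:=E''+F'$ satisfies $F-E=F'-G$, so it is a correction. For large $n$, $V(F)\le4+\alpha/2\le\alpha$. Therefore $K\le r2^h+1+k'=(1+o(1))\Phi$.

(ii) For each fixed $n$, both $K$ and $\Phi$ lie between positive constants on $2\le\alpha\le n^2$. If the assertion failed, there would thus be a sequence with $n\to\infty$ along which $K/\Phi$ tends to $0$ or $\infty$. We may assume that $\log\alpha/\log n\to\theta\in[0,2]$.

The case $\theta=1$ is excluded by (i). If $\theta>1$, then $\Phi\to1/(\theta-1)$, while $1\le K=O(1)$ by Theorem 5.1. If $\theta<1$, then $\Phi=\Theta(L)$, and Proposition 4.3 gives $K=O(L)$. In this last case (10) applies with $m$ bounded and $\log\Lambda=\Theta(L)$, so $K=\Omega(L)$. Each case is a contradiction. ∎

**Corollary 5.3** *As $n\to\infty$, we have $K(n,n)\sim2\log n/\log\log n$. If $k\sim\kappa\log n/\log\log n$ with $\kappa$ fixed, then*

$$R_k(n)=\begin{cases}n\,(\log n)^{1/\kappa-1/2+o(1)}&\text{if }0<\kappa<2,\\[1mm] n\,2^{-(\log n)^{1-2/\kappa+o(1)}}&\text{if }\kappa>2.\end{cases}$$

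*Proof* With $L=\log n$ and $t$ fixed, Theorem 5.2(i) gives

$$K(n,nL^t)\sim\frac L{(t+\frac12)\log L}\quad(t\ge0),\qquad K(n,n2^{-L^t})\sim\frac{2L}{(1-t)\log L}\quad(0<t<1).$$

The first assertion is the case $t=0$. For the others, note that $R_k(n)\le\alpha$ if and only if $k\ge K(n,\alpha)$. Take $t$ on either side of $1/\kappa-1/2$ in the first formula, and on either side of $1-2/\kappa$ in the second. ∎

### 5.3. *Cross-set and within-set perturbations*

Let $\widehat R_k(n)$ be defined like $R_k(n)$, with each $\Delta^\ell$ in (1) restricted to the two families of Example 2.1. These families contain all the index sets used in the experiments of [6].

**Theorem 5.4** *Let $n\ge192$. The following statements hold:*

(i) *If $k\le n/64$, then $\widehat R_k(n)\ge n/13$.*

(ii) *If $k\ge\log n$, then $\widehat R_k(n)\le8n$.*

(iii) *If $k\ge2n(\lceil3\log n\rceil+3)$, then $\widehat R_k(n)\le2$.*

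*Proof* (i) Use Example 3.1 with all $s_a=1$. Let $\varepsilon F$ be a correction made of $k$ perturbations from the two families, and put $G:=E(s)-F$. The affine dependencies form the null space of the rank-three orthogonal projector $\Pi$ with entries

$$\Pi_{ij}=\frac{1+2\cos(2\pi(i-j)/n)}n.$$

By (4), the matrix $Y:=(I-\Pi)G(I-\Pi)$ is positive semi-definite. Since $G$ has zero diagonal and $|\Pi_{ij}|\le3/n$,

$$\operatorname{trace}(Y)=-\operatorname{trace}(\Pi G)\le\frac6n\,(N+V(F)). \tag{12}$$

Consider the block with rows $p_a$ and columns $q_a$, which avoids the diagonal. On this block, $E(s)$ is the identity and $F$ has rank at most $2k$. The matrix $Y-G$ has rank at most $6$. The block of $Y$ therefore acts as the identity on a subspace of dimension at least $N-2k-6\ge N/2$. Its nuclear norm is thus at least $N/2$.

The nuclear norm of a submatrix is at most that of the whole matrix, and the nuclear norm of $Y$ is its trace. So (12) gives $V(F)\ge(n/12-1)N\ge nN/13$. By (3), $V_*(D(s))\le\varepsilon N$, which proves (i).

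(ii) This follows from Theorem 5.1, since $n^{1/k}\le2$.

(iii) Every $0$–$1$ matrix in $\mathcal S_0^n$ is a sum of at most $n$ stars. The star joining $i$ to a set $\mathcal J\not\ni i$ equals $W_{\mathcal J\cup\{i\}}-W_{\mathcal J}$. Apply this to each index set in Proposition 4.3. ∎

## 6. Conclusion

A fixed number of partial additive constants cannot guarantee a total variation close to the minimum, however the constants and index sets are chosen. With $k$ constants the loss is of order $n^{1+1/k}$, even for metrics that are almost planar. General index sets bring the loss down to a factor of $2$ with $\Theta(\log n)$ constants. Cross-set and within-set perturbations need between $\Omega(n)$ and $O(n\log n)$ constants to do so.

These are worst-case results for large $n$, and the numerical factors have not been optimized. The upper bounds start from an optimal unrestricted correction and select the constants jointly. We do not claim that the successive choices made by the algorithm of [6] attain them. Two questions remain open: the leading coefficient of $K(n,n^\theta)$ for fixed $0<\theta<1$, and whether the factor $\log n$ in Theorem 5.4(iii) is necessary.
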